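\documentclass[11pt]{article}
\usepackage{times,fullpage,amsmath,amssymb,amsthm,enumitem}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\B}{\mathbf{B}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\0}{\mathbf{0}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\pr}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\diag}{diag}

\begin{document}

\title{Update-and-Stabilize with Frank--Wolfe Updates\\
Is Exponential at Circuit Imbalance One}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The Update-and-Stabilize framework of Fujishige, Kitahara, and V\'egh solves
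least squares problems over a box by alternating first order steps with
Wolfe-type minor cycles. For uncapacitated instances, they bound the number of
iterations by a polynomial in the dimension and the circuit imbalance measure
$\kappa$, and they expect similar bounds for capacitated instances. We show
that this fails for the Frank--Wolfe update, one of their three update rules.
It needs $2^{\Omega(n)}$ major cycles even to halve the optimality gap, on
instances whose $n\times n$ matrix is totally unimodular and has bounded
condition number. The example also shows that, in their bound for projected
gradient updates, $\kappa$ cannot be replaced by its optimally rescaled value.

In contrast, for node-arc incidence matrices we prove that Frank--Wolfe and
projected gradient updates both terminate in a number of cycles polynomial in
the size of the graph, for all capacities and all centroid mappings. Our hard
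matrices are network matrices. Hence, the same flow feasibility problem can
take polynomially many cycles in one totally unimodular formulation and
exponentially many in another.
\end{abstract}

\section{Introduction}\label{sec:intro}

This paper concerns the worst case behaviour of active set methods for the
minimum-norm-point problem
\begin{equation}\label{eq:P}\tag{P}
\min\left\{f(x):=\tfrac12\|Ax-b\|^2 \;\middle|\; \0\le x\le u\right\},
\end{equation}
with data $A\in\R^{m\times n}$, $b\in\R^m$, and capacities
$u\in(0,\infty]^n$. If all capacities are infinite, this is the nonnegative
least squares (NNLS) problem.

Fujishige, Kitahara, and V\'egh \cite{FKV} introduced the
\emph{Update-and-Stabilize} framework for \eqref{eq:P}. A major cycle makes one
first order update. It then runs minor cycles, as in Wolfe's algorithm
\cite{Wolfe}, until the iterate minimizes $f$ on the affine hull of its face of
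the box. They propose three update rules: Frank--Wolfe, projected gradient, and
coordinate updates. The last one gives the Lawson--Hanson algorithm \cite{LH}.
Each rule terminates within $3^n$ major cycles. Their main theorem
\cite[Theorem 4.1]{FKV} states that on NNLS instances, with a cycle-free
centroid mapping, projected gradient updates need only
\begin{equation}\label{eq:FKV}
O\!\left(nm^2\kappa^2\|A\|^2\log(n+\kappa)\right)
\end{equation}
major cycles, where $\kappa$ is the circuit imbalance measure of $(A\mid -I)$.
For coordinate updates started at $\0$, the bound is larger by a factor $n$.
Totally unimodular matrices have $\kappa=1$, and both bounds are then
polynomial in $n$.

The Frank--Wolfe update requires finite capacities, and is therefore outside
the scope of that theorem. The authors expect comparable bounds in the
capacitated setting \cite[Section 6]{FKV}, and in their capacitated experiments
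the Frank--Wolfe and projected gradient updates behave much alike. They also
express the conclusion that the framework is strongly polynomial for constant
$\kappa$.

\medskip

We show that for Frank--Wolfe updates, the bound $3^n$ cannot be improved to
$2^{o(n)}$, even if $\kappa=1$. In Theorem~\ref{thm:main}, the matrix $A$ is a
square $0/1$ network matrix with $O(1)$ nonzeros in each row and column, and
with $\|A\|,\|A^{-1}\|=O(1)$. The entries of $b$ and $u$ are integers with
$O(n)$ bits. Starting from $\0$, the algorithm takes $2^{\Omega(n)}$ major
cycles before the optimality gap falls below half of its initial value. As $A$
is nonsingular, there is no choice of centroid mapping that could help. For
comparison, the plain projected gradient method halves the gap on these
instances in $O(1)$ steps, because $f$ has bounded condition number.

The example also limits improvements of \eqref{eq:FKV} itself. For layered
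least squares interior point methods, Dadush et al.\ \cite{DHNV} replaced
$\kappa$ by $\kappa^*$, its infimum over all rescalings of the coordinates.
Theorem~\ref{thm:PG} gives NNLS instances with $\kappa^*=1$ and $\|A\|=O(1)$ on
which projected gradient updates take $2^{\Omega(n)}$ major cycles.

Finally, we show that the example cannot be realized by a node-arc incidence
matrix. For a graph with $m$ nodes and $n$ arcs, Frank--Wolfe and projected
gradient updates with line search terminate in $O(n^3m^3\log n)$ major cycles,
for any capacities and any centroid mapping (Theorem~\ref{thm:flow}). This
confirms the expectation of \cite{FKV} for these two rules on flow instances.
For projected gradient updates on uncapacitated flow instances we obtain
$O(m^3\log m)$, which saves a factor of order $n\|A\|^2/m$ over
\eqref{eq:FKV}.

\paragraph{Overview of the construction}
When $A$ is well conditioned and the gap is large, some variable violates the
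optimality conditions by a large amount. The Frank--Wolfe update moves
\emph{every} violating variable off its bound. An exponential example must
therefore make the minor cycles send all strongly violating variables back to
their bounds, so that only exponentially weaker ones remain. The capacities let
us choose which variables start closest to their bounds. However, a variable
returns only if the other released variables push it back, and with a well
conditioned matrix a weak variable cannot push back a much stronger one.

We bridge the scales by a chain of amplifiers. An amplifier is a block of
$2\ell+1$ variables whose gradients have order $\beta$. While all of them are
free, the unconstrained minimizer alternates in sign along the block, and the
block acts on its surroundings with strength $(\ell+2)\beta$. For a large
constant $\ell$, this expels a neighbouring block of larger scale. The minor
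cycles then remove the negative variables of the amplifier. Its strength drops
to $2\beta$, and it is in turn expelled by a block of smaller scale. The design
follows the Marx generator of electrical engineering, in which capacitors are
charged in parallel and discharged in series. Only the locally weakest released
blocks survive, and they are wired to form a binary counter.

\subsection{Further related work}

De Loera, Haddock, and Rademacher \cite{DHR} gave an exponential example for
Wolfe's algorithm with the minnorm insertion rule. Disser and Mosis \cite{DM}
recently showed that Wolfe's algorithm can simulate the simplex method, and
deduced exponential lower bounds for the linopt rule and for the Lawson--Hanson
algorithm. The latter is the closest earlier result, as it concerns a member of
the same framework. By \cite[Theorem 4.1 and Remark 2.4]{FKV}, any such example
must have exponentially large $\kappa$, so it leaves the case of bounded
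$\kappa$ open. Bach et al.\ \cite{BDHM} prove lower bounds for an active set
method under all pivot rules; these concern the maximization of convex
functions.

Exponential examples for least-index rules in linear complementarity go back to
Murty \cite{Murty}. Chen and Xia \cite{CX} give a well conditioned one for
absolute value equations. Our counter is of this familiar kind, and resembles
better response dynamics in matching markets \cite{Ackermann}. The new part is
to impose such a rule on a method that releases all violating variables at
once, using only a totally unimodular matrix.

On incidence matrices, \eqref{eq:P} asks for a flow that balances the node
excesses; see Tarjan et al.\ \cite{Tarjan} for a different algorithm based on
this view. Lemma~\ref{lem:scales} adapts a lemma of Goemans used in Radzik's
analysis of the discrete Newton method \cite{Radzik}.

\section{Preliminaries}\label{sec:prelim}

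\paragraph{Notation}
We largely follow \cite{FKV}. The rows and columns of $A$ are indexed by $M$
and $N$, and $\B(u)$ is the feasible box of \eqref{eq:P}. By $\|\cdot\|$ we
mean the Euclidean norm of a vector and the spectral norm of a matrix. For
$x\in\B(u)$, the gradient is $g^x=A^\top(Ax-b)$, and the optimality gap is
$\eta(x)=f(x)-\min_{\B(u)}f$. The sets of \emph{free} and of \emph{violated}
variables are
\[
\begin{aligned}
J(x)&:=\{i\mid 0<x(i)<u(i)\},\\
V(x)&:=\{i\mid x(i)=0,\ g^x(i)<0\}\cup\{i\mid x(i)=u(i),\ g^x(i)>0\}.
\end{aligned}
\]

\subsection{Circuit imbalances and network matrices}

Let $\cX_A:=\ker(A\mid -I)$. The circuit imbalance measure
$\kappa=\kappa(\cX_A)$ is the largest ratio between the absolute values of two
nonzero entries of a support minimal nonzero vector of $\cX_A$. We write
$\kappa^*(\cX_A)$ for its infimum over all positive diagonal rescalings of the
subspace. If $A$ is totally unimodular, then $\kappa(\cX_A)=1$; see
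\cite[Theorem 3.4]{ENV}.

A \emph{network matrix} has one row for each arc of a directed tree, and each
column is the signed incidence vector of a path in the tree. Network matrices
are totally unimodular \cite[Section 19.3]{Schrijver}. If $A$ is a network
matrix and $T$ is the node-arc incidence matrix of the tree, then $TA$ is again
a node-arc incidence matrix, and $Ax=b$ is equivalent to $TAx=Tb$.

\subsection{The framework}

A \emph{centroid} of $x\in\B(u)$ is a minimizer of $f$ among all points of
$\R^N$ that agree with $x$ outside $J(x)$. A \emph{centroid mapping} $\Psi$
selects a centroid for each $x$, and $x$ is \emph{stable} if $\Psi(x)=x$. The
gradient at a stable point vanishes on $J(x)$, so such a point is optimal if
and only if $V(x)=\emptyset$. If $A$ is nonsingular, then $\Psi$ is unique.

A \emph{major cycle} replaces $x$ by an updated point $y$, and then performs
minor cycles until the iterate is stable. A \emph{minor cycle} moves from the
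current $x$ along the segment $[x,\Psi(x)]$ as far as $\B(u)$ permits. Note
that a variable which is at a bound after the update, or reaches one later,
stays there until the major cycle ends. The algorithm stops at an optimal
point. We consider two updates from \cite[Section 3.1]{FKV}. Both define a
point $\bar y$, and return a minimizer $y$ of $f$ on $[x,\bar y]$.
\begin{itemize}
\item In the \emph{Frank--Wolfe update}, $\bar y(i)$ is $u(i)$, $x(i)$, or $0$,
according as $g^x(i)$ is negative, zero, or positive.
\item In the \emph{projected gradient update}, $\bar y$ is the projection of
$x-\lambda g^x$ to $\B(u)$ for some $\lambda>0$. At a stable point of an NNLS
instance, the search is extended to the whole ray from $x$ in the direction
$\max\{-g^x,\0\}$.
\end{itemize}

\section{The Construction}\label{sec:construction}

Fix an integer $k\ge2$. Throughout, $\gamma:=200$ and $\ell:=2\gamma^6$. A
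constant is \emph{absolute} if it does not depend on $k$. We make no attempt to
optimize the constants.

\subsection{A counter on independent sets}

Let $E:=\{1,\dots,3k\}$. We call its members \emph{elements}, and
$\{3j-2,3j-1,3j\}$ the $j$th \emph{level}. Define
\[
K_j:=\{3j-2,\ 3j-1,\ 3j,\ 3j+1,\ 3j+3\}\cap E,\qquad j=1,\dots,k .
\]
Two distinct elements are \emph{neighbours} if they lie in a common $K_j$.
Independence and connectivity refer to this graph. The following properties can
be read off from the definition.
\begin{enumerate}[label=(G\arabic*),ref=G\arabic*]
\item\label{G1} Neighbours differ by at most $5$. If $h<e$ are neighbours, then
every element strictly between them is a neighbour of $e$.
\item\label{G2} The larger neighbours of an element of level $j$ all lie in
$K_j$. In particular, they are neighbours of each other.
\end{enumerate}

Let $X\subseteq E$ be independent. An element $e\notin X$ is \emph{ready} if it
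has no larger neighbour in $X$. A ready element is \emph{leading} if it has no
smaller ready neighbour. Let $\cR(X)$ and $\cL(X)$ be the sets of ready and
leading elements. No two leading elements are neighbours, so the
\emph{successor}
\[
X^+:=\cL(X)\cup\{h\in X\mid h\text{ has no neighbour in }\cL(X)\}
\]
is independent. Let $X_0:=\emptyset$ and $X_{t+1}:=X_t^+$.

\begin{lemma}\label{lem:counter}
If $t<2^k$, then $X_t$ contains no element of level $k$.
\end{lemma}
\begin{proof}
An independent set contains at most one element of each level. Say that level
$j$ has state $\sigma_j\in\{1,2,3\}$ if this element is $3(j-1)+\sigma_j$, and
$\sigma_j=0$ if there is none. Put $\sigma_{k+1}=0$. If $\sigma_{j+1}$ is odd,
then level $j$ has no ready elements. Otherwise, its ready elements are
$3(j-1)+\sigma$ for $\sigma_j<\sigma\le3$, and only the first of them can be
leading.

Suppose that $j\ge2$ and $\sigma_j$ is even. The element $3(j-1)+\sigma_j+1$ is
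a neighbour of all of level $j-1$. It can thus be leading only if that level
has no ready elements, which means $\sigma_{j-1}=3$. Consequently, in each step
every state either stays the same or increases by one modulo $4$. Moreover,
level $j\ge 2$ passes from an even to an odd state exactly when level $j-1$
passes from $3$ to $0$.

If $t_j$ is the number of changes of $\sigma_j$ in the first $t$ steps, this
gives $\lceil t_j/2\rceil=\lfloor t_{j-1}/4\rfloor$, and so $t_{j-1}\ge2t_j$.
If $t_k\ge1$, then $t_{k-1}\ge4$, and $t\ge t_1\ge2^k$.
\end{proof}

\subsection{The instance}\label{sec:instance}

Each element $e$ has a \emph{weight} $\beta_e:=\gamma^e$ and a \emph{block} of
variables $x_e(p)$, at the \emph{positions} $p=0,1,\dots,2\ell$. These are the
\emph{main} variables; $N_0$ denotes their index set. We call a main variable
even or odd according to its position. Let $s_e:=\sum_p x_e(p)$. The rows of the
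$0/1$ matrix $A_0$, with column set $N_0$, are the following linear forms:
\begin{itemize}
\item $x_e(p-1)+x_e(p)$, for $e\in E$ and $1\le p\le2\ell$;
\item $50$ copies of $s_e$, for $e\in E$;
\item $\sum_{e\in K_j}s_e$, for $1\le j\le k$.
\end{itemize}
Let $B$ consist of the rows of the first kind and of one copy of each $s_e$,
and let $R$ consist of the remaining rows. Then $B$ is block diagonal with
identical square blocks. It is nonsingular: within a block, the rows of the
first kind vanish only on multiples of $(1,-1,\dots,-1,1)$, and this vector has
sum $1$.

Let $\omega(p):=2$ for even $p$ and $\omega(p):=1$ for odd $p$, and define
$q\in\R^{N_0}$ by $q_e(p):=\omega(p)\beta_e$. The instance is given by
\begin{equation}\label{eq:instance}
A:=\begin{pmatrix}B&0\\ R&I\end{pmatrix},\qquad
b:=\begin{pmatrix}(B^\top)^{-1}(q+R^\top\1)\\ -\1\end{pmatrix}.
\end{equation}
The new \emph{auxiliary} columns only serve to give $A$ full row rank, as
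assumed in \cite{FKV}. If $x\ge\0$ is supported on $N_0$, then the gradient on
the auxiliary variables is $Rx_{N_0}+\1>\0$, so none of them is violated.

\begin{lemma}\label{lem:matrix}
The matrix $A$ is a nonsingular $0/1$ network matrix of order $n=(6\ell+151)k$.
It has $O(1)$ nonzeros in each row and column, and $\|A\|,\|A^{-1}\|=O(1)$. The
entries of $b$ are integers of absolute value $2^{O(k)}$.
\end{lemma}
\begin{proof}
We describe the tree. Take nodes $o,v_1,\dots,v_k$, with an arc $(v_j,o)$ for
odd $j$ and $(o,v_j)$ for even $j$. These arcs correspond to the rows of the
third kind. An element $e$ lies in at most one $K_j$ with $j$ odd. Let $v_e^-$
be the corresponding $v_j$, or $o$ if there is none. Define $v_e^+$ in the same
way using even $j$.

For each $e$, add new nodes $z_0,\dots,z_{2\ell}$, and put
$z_{2\ell+1}:=v_e^+$. Join $z_0$ to $v_e^-$ by a new directed path of $50$
arcs, corresponding to the copies of $s_e$. For $1\le p\le2\ell$, add the arc
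$(z_p,z_0)$ if $p$ is even, and $(v_e^+,z_p)$ if $p$ is odd. This arc
corresponds to $x_e(p-1)+x_e(p)$. The column of $x_e(p)$ is then the directed
path from the even-indexed to the odd-indexed node among $z_p,z_{p+1}$. The
auxiliary columns are paths with one arc.

The order and the sparsity are immediate, and sparsity gives
$\|A\|,\|R\|=O(1)$. The diagonal block of $B$ does not depend on $k$, so
$\|B^{-1}\|=O(1)$. The blocks of $A^{-1}$ are $B^{-1}$, $0$, $-RB^{-1}$, and
$I$, whence $\|A^{-1}\|=O(1)$. Finally, $B^{-1}$ is integer by total
unimodularity, which gives the claim on $b$.
\end{proof}

Fix an absolute constant $\mu>0$ such that $\|Ax\|^2\ge\mu\|x\|^2$ for all $x$.
For $x$ supported on $N_0$, we have
\begin{equation}\label{eq:objective}
f(x)-f(\0)=\frac12\sum_{e\in E}\sum_{p=1}^{2\ell}\bigl(x_e(p-1)+x_e(p)\bigr)^2
+\frac12 s^\top Hs-\pr{q}{x},
\end{equation}
where $H:=50I+\sum_j\1_{K_j}\1_{K_j}^\top$. For $e\neq h$, the entry $H_{eh}$
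is $1$ or $2$ if $e$ and $h$ are neighbours, and $0$ otherwise. Further,
\begin{equation}\label{eq:H}
51\le H_{ee}\le52\qquad\text{and}\qquad\sum_{h\ne e}H_{eh}\le8 .
\end{equation}

\paragraph{The capacities}
Number the variables $1,\dots,n$ as follows. The blocks come first, in
\emph{decreasing} order of weight. Within a block, the positions are taken in
the order
\begin{equation}\label{eq:order}
1,\ 2\ell-1,\quad 3,5,\dots,2\ell-3,\quad 0,2,\dots,2\ell .
\end{equation}
The auxiliary variables come last. For $i\in N_0$, let $e(i)$ be the element
whose block contains $i$, and let $\beta(i):=\beta_{e(i)}$. Then
\begin{equation}\label{eq:weights}
\beta(j)\le\beta(i)\le\gamma^{j-i}\beta(j)\qquad\text{for }i\le j\text{ in }N_0 .
\end{equation}
For an absolute integer constant $U$ specified in \eqref{eq:U}, we set
\begin{equation}\label{eq:cap}
u(i):=u_0U^{i},\qquad u_0:=\lfloor 2\|q\|/\mu\rfloor+1 .
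\end{equation}

If $x$ is supported on $N_0$ and $f(x)\le f(\0)$, then
$\frac\mu2\|x\|^2\le\pr qx$, and so $\|x\|<u_0$. This applies to all iterates
and centroids of a run started at $\0$. Thus, no upper bound is ever reached.
The capacities act only through the direction of the Frank--Wolfe update.

\section{Analysis}\label{sec:analysis}

This section proves the two lower bounds. The proofs are completed in
Section~\ref{sec:overall}.

\begin{theorem}\label{thm:main}
For every $k\ge2$, there is an instance of \eqref{eq:P} with $m=n=\Theta(k)$
and the following properties.
\begin{enumerate}[label=(\roman*)]
\item $A$ is a nonsingular $0/1$ network matrix with $O(1)$ nonzeros in each
row and column, and $\|A\|,\|A^{-1}\|=O(1)$. In particular, $\kappa(\cX_A)=1$.
\item The entries of $b$ and $u$ are integers with $O(n)$ bits.
\item If Update-and-Stabilize with Frank--Wolfe updates is started at $\0$,
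then the iterate $x$ after any $t<2^k$ major cycles has
$\eta(x)\ge\eta(\0)/2>0$.
\end{enumerate}
\end{theorem}

\begin{theorem}\label{thm:PG}
For every $k\ge2$, there is an NNLS instance with a nonsingular matrix $A'$ of
order $\Theta(k)$, with $\kappa^*(\cX_{A'})=1$ and $\|A'\|=O(1)$, on which
Update-and-Stabilize with projected gradient updates, started at $\0$, takes at
least $2^k$ major cycles.
\end{theorem}

\subsection{Computing the centroids}

For $S\subseteq N_0$, let $c(S)$ be the minimizer of $f$ among all vectors
supported on $S$. This is the centroid of any iterate with support $S$. Write
$\pi:=Hs$. By \eqref{eq:objective}, the partial derivative of $f$ with respect
to $x_e(p)$ is
\begin{equation}\label{eq:gradient}
a_p+a_{p+1}+\pi_e-\omega(p)\beta_e ,
\end{equation}
where $a_p:=x_e(p-1)+x_e(p)$ for $1\le p\le2\ell$, and $a_0:=a_{2\ell+1}:=0$.

We only need the case when, in each block that meets $S$, the set of positions
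belonging to $S$ has one of four types:
\begin{enumerate}[label=(\Alph*)]
\item all positions;
\item all positions except $1$;
\item all even positions and at least one odd position, but neither $1$ nor
$2\ell-1$;
\item a nonempty set of even positions.
\end{enumerate}
The next lemma reduces each block to a single equation. The amplification is
the difference between $\theta=\ell+2$ for type (A) and $\theta=2$ for type
(D).

\begin{lemma}\label{lem:block}
Let $x=c(S)$, and suppose that the block of $e$ has one of the types
(A)--(D). Then
\begin{equation}\label{eq:reduced}
\pi_e+\rho_es_e=\theta_e\beta_e
\end{equation}
for some $\rho_e\in[0,2]$, where $\theta_e=\ell+2$ for type (A),
$2\le\theta_e\le\ell+2$ for type (B), and $\theta_e=2$ for types (C) and (D).
Moreover:
\begin{enumerate}[label=(\roman*)]
\item Assume $|s_e|\le(\ell+1)\beta_e$. Then $x_e(p)\le-\beta_e$ holds for
$p=1$ in type (A), for $p=2\ell-1$ in type (B), and for every odd position $p$
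belonging to $S$ in type (C).
\item In type (D), every position $p$ belonging to $S$ has $x_e(p)=\nu_ps_e$
for some $\nu_p\ge1/(\ell+3)$.
\end{enumerate}
\end{lemma}
\begin{proof}
We omit the subscript $e$. For every position $p$ belonging to $S$,
\begin{equation}\label{eq:stationary}
a_p+a_{p+1}=\omega(p)\beta-\pi .
\end{equation}
In types (A) and (B), solving these equations from $p=2\ell$ down to $p=2$
gives
\[
a_{2j}=(\ell-j+2)\beta-\pi,\qquad a_{2j+1}=-(\ell-j)\beta
\qquad(1\le j\le\ell),
\]
and therefore
\begin{equation}\label{eq:sum}
s=x(0)+\sum_{j=1}^{\ell}a_{2j}=x(0)+\tfrac12\ell(\ell+3)\beta-\ell\pi .
\end{equation}

\emph{Type (A).} The equations for $p=1$ and $p=0$ give
$a_1=-\ell\beta=2\beta-\pi$. Hence $\pi=(\ell+2)\beta$, which is
\eqref{eq:reduced} with $\rho=0$. By \eqref{eq:sum},
$x(0)=s+\frac12\ell(\ell+1)\beta$. Thus,
$x(1)=a_1-x(0)=-s-\frac12\ell(\ell+3)\beta$, and (i) follows.

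\emph{Type (B).} Now $x(0)=a_1=2\beta-\pi$, and \eqref{eq:sum} gives
\eqref{eq:reduced} with $\rho=\frac1{\ell+1}$ and
$\theta=\frac{\ell+2}2+\frac1{\ell+1}$. Since $x(1)=0$,
\[
x(2\ell-1)=\sum_{j=1}^{\ell-1}(a_{2j+1}-a_{2j})
=(\ell-1)\bigl(\pi-(\ell+2)\beta\bigr).
\]
Under the assumption in (i), we have $\pi\le(\theta+1)\beta\le(\ell+1)\beta$,
as required.

For the other two types, let $\delta_p:=1$ for $p\in\{0,2\ell\}$, and
$\delta_p:=2$ for all other even $p$. The sum of $1/\delta_p$ over all even
positions is $(\ell+3)/2$.

\emph{Type (C).} Add the equations \eqref{eq:stationary} for even $p$, with
coefficients $1/\delta_p$. As $x(1)=x(2\ell-1)=0$, the result is
$s=\frac{\ell+3}2(2\beta-\pi)$, so \eqref{eq:reduced} holds with
$\rho=2/(\ell+3)$. For an odd position $p$ belonging to $S$, subtract from its
equation the average of those for $p-1$ and $p+1$. We get
\[
x(p)=\tfrac12\bigl(x(p-2)+x(p+2)\bigr)-\beta .
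\]
The maximum of $x$ over the odd positions is therefore attained outside $S$,
and equals $0$. The same identity then yields (i).

\emph{Type (D).} Here \eqref{eq:stationary} reads
$x(p)=(2\beta-\pi)/\delta_p$. This gives \eqref{eq:reduced}, where $1/\rho$ is
the sum of $1/\delta_p$ over the positions belonging to $S$. Hence
$2/(\ell+3)\le\rho\le2$, and (ii) holds with $\nu_p=\rho/\delta_p$.
\end{proof}

The problem defining $c(S)$ separates over the connected components of the set
of elements whose blocks meet $S$. We call these the \emph{components of $S$}.
If all blocks in a component $Y$ have types (A)--(D), then \eqref{eq:reduced}
becomes
\begin{equation}\label{eq:system}
(H_{ee}+\rho_e)s_e+\sum_{h\in Y\setminus\{e\}}H_{eh}s_h=\phi_e
\qquad(e\in Y).
\end{equation}
We call $\phi_e:=\theta_e\beta_e$ the \emph{strength} of $e$. An element
$h\in Y$ is \emph{dominant} if $\phi_e\le\phi_h/\gamma$ for all other $e\in Y$.

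\begin{lemma}\label{lem:dominant}
In \eqref{eq:system}, $\max_{e\in Y}|s_e|\le\max_{e\in Y}\phi_e/40$. If $h$ is
dominant, then $s_h>0$, and $s_e\le-\phi_h/27000$ for every neighbour $e\in Y$
of $h$.
\end{lemma}
\begin{proof}
By \eqref{eq:H}, the diagonal coefficients lie in $[51,54]$, and the other
coefficients of an equation sum to at most $8$. The first claim follows from
the equation of an element maximizing $|s_e|$.

For the second, normalize to $\phi_h=1$. Let $\xi$ be the largest $|s_e|$ with
$e\in Y\setminus\{h\}$, or $0$ if there is no such $e$. The equation of a
maximizer gives $51\xi\le\frac1{200}+\frac2{40}+8\xi$, so $8\xi\le0.011$. The
equation of $h$ now gives $s_h\ge0.989/54\ge0.018$. For a neighbour $e$ of $h$,
\[
(H_{ee}+\rho_e)s_e\le0.005-0.018+0.011=-0.002,
\]
and hence $s_e\le-0.002/54=-1/27000$.
\end{proof}

\subsection{The stable points}

For $X\subseteq E$, let $S_X$ be the set of even variables in the blocks of
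$X$. For independent $X$, let $x^X:=c(S_X)$. In particular, $x^\emptyset=\0$.

\begin{lemma}\label{lem:stable}
Let $X$ be independent and $x=x^X$.
\begin{enumerate}[label=(\roman*)]
\item We have $\beta_e/27\le s_e\le\beta_e/25$ for $e\in X$, and
$x(i)\ge\beta(i)/(27(\ell+3))$ for $i\in S_X$. The point $x$ is stable, and
$f(\0)-f(x)=\sum_{e\in X}\beta_es_e$.
\item The set $V(x)$ is the union of the blocks of the ready elements. For
$i\in V(x)$, we have $\beta(i)/2\le-g^x(i)\le2\beta(i)$.
\end{enumerate}
\end{lemma}
\begin{proof}
Each component of $S_X$ is a single element of type (D). Thus
$s_e=2\beta_e/(H_{ee}+\rho_e)$, and the bound on $x(i)$ follows from
Lemma~\ref{lem:block}(ii). As $x$ minimizes \eqref{eq:objective} on a subspace,
$f(\0)-f(x)=\frac12\pr qx=\sum_{e\in X}\beta_es_e$. Hence $x$ is feasible with
$J(x)=S_X$, and it is stable.

For (ii) we use \eqref{eq:gradient}. If $e\in X$, then each even variable of
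its block is at least $(2\beta_e-\pi_e)/2>0$. The derivative at an odd position
is therefore at least $(2\beta_e-\pi_e)+\pi_e-\beta_e>0$. If $e\notin X$, the
derivative at position $p$ is $\pi_e-\omega(p)\beta_e$, where
$\pi_e=\sum_{h\in X}H_{eh}s_h$. If $e$ has a larger neighbour in $X$, then
$\pi_e\ge\gamma\beta_e/27>2\beta_e$. If $e$ is ready, then
$0\le\pi_e\le8\beta_e/(25\gamma)<\beta_e/2$.
\end{proof}

\subsection{One major cycle}

Fix an independent set $X$ with $\cR(X)\ne\emptyset$. Abbreviate $x=x^X$,
$V=V(x)$, $\cR=\cR(X)$, and $\cL=\cL(X)$. After the update, the support will be
$S_X\cup V$. We will show that the minor cycles first remove the variables of
\[
D:=V\setminus S_{\cL},
\]
one at a time and in increasing order. Accordingly, for $d\in D$ let
\[
S^d:=S_X\cup S_{\cL}\cup\{i\in D\mid i\ge d\}\qquad\text{and}\qquad
w^d:=c(S^d).
\]
For $h\in\cL$, let $Y_h$ consist of $h$ and its neighbours in $X$. Recall that
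a ready element is larger than each of its neighbours in $X$.

\begin{lemma}\label{lem:separate}
Let $h\in\cL$. If $h'\in(X\cup\cR)\setminus Y_h$ has a neighbour in $Y_h$, then
$h'\in\cR\setminus\cL$ and $h'>h$.
\end{lemma}
\begin{proof}
By the independence of $X$ and the definition of $Y_h$, we have $h'\notin X$,
so $h'$ is ready. If $h'$ is a neighbour of some $e\in Y_h\cap X$, then $h$ and
$h'$ are both larger neighbours of $e$, and \eqref{G2} applies. Thus, in every
case $h'$ is a ready neighbour of $h$. Since $h$ is leading, $h'>h$, and then
$h'$ is not leading.
\end{proof}

\begin{lemma}\label{lem:centroids}
There is an absolute constant $C$ such that, for every $d\in D$:
\begin{enumerate}[label=(\roman*)]
\item $w^d(d)\le-\beta(d)/C$;
\item $|w^d(i)|\le C\max\{\beta(d),\beta(i)\}$ for all $i\in N_0$;
\item $w^d(i)>0$ if $i\in S_{\cL}$ and $i<d$, and also if $i\in S_X$ and $e(i)$
has no ready neighbour.
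\end{enumerate}
\end{lemma}
\begin{proof}
Let $e:=e(d)$. The blocks meeting $S^d$ are those of
\begin{itemize}
\item the elements of $X$ and the leading elements larger than $e$, all of type
(D);
\item the ready elements smaller than $e$, all of type (A);
\item the element $e$. By \eqref{eq:order}, its type is (A) if $d$ has position
$1$, (B) if $d$ has position $2\ell-1$, (C) if $d$ has another odd position,
and (D) if $d$ has an even position.
\end{itemize}
By Lemma~\ref{lem:separate}, $Y_h$ is a component of $S^d$ for each leading
$h>e$. Any other component is either a single element of $X$, or contains only
elements that are at most $e$. The component containing $e$ is of the last
kind.

(i) Suppose that $d$ is an odd variable. By Lemma~\ref{lem:dominant},
$|s_e|\le(\ell+2)\beta_e/40$, and Lemma~\ref{lem:block}(i) gives
$w^d(d)\le-\beta_e$.

Suppose that $d$ is an even variable. Then $e$ is not leading, so it has a
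smaller ready neighbour. Let $h$ be the largest ready element smaller than $e$.
By \eqref{G1}, $h$ is a neighbour of $e$ and $h\ge e-5$. Its block has type
(A), so
\[
\phi_h=(\ell+2)\beta_h\ge2\gamma^6\beta_h\ge2\gamma\beta_e .
\]
The other type (A) elements of the component are smaller than $h$, and its type
(D) elements have strength at most $2\beta_e$. Hence $h$ is dominant.
Lemma~\ref{lem:dominant} gives $s_e\le-2\gamma\beta_e/27000$, and
Lemma~\ref{lem:block}(ii) gives $w^d(d)\le s_e/(\ell+3)$.

(ii) We may assume $i\in S^d$. Let $h$ be the largest element in the component
of $e(i)$. The description of the components shows that
$\beta_h\le\max\{\beta(d),\gamma^5\beta(i)\}$. Let $w'$ and $q'$ be the
restrictions of $w^d$ and $q$ to the blocks of this component. Then
$\mu\|w'\|^2\le\|Aw'\|^2=\pr{q'}{w'}$. The weights grow geometrically, so
$\|w'\|\le\|q'\|/\mu=O(\beta_h)$.

(iii) Let $i\in S_{\cL}$ and $i<d$. In a leading block, the variables of $D$
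precede those of $S_{\cL}$. Hence $h:=e(i)>e$, and $h$ is dominant in its
component $Y_h$. In the second case, $e(i)$ forms a component by itself. In
both cases, the claim follows from Lemmas~\ref{lem:dominant} and
\ref{lem:block}(ii).
\end{proof}

Increasing $C$ if necessary, we assume that it is an integer with
$C\ge\max\{1/\mu,\,27(\ell+3)\}$. We set
\begin{equation}\label{eq:U}
U:=64\gamma^5C^4 .
\end{equation}
Note that $C$ was defined without reference to the capacities.

\begin{definition}
A point $y$ is a \emph{graded update} of $x$ if $f(y)<f(x)$, the vector $y-x$
is positive on $V$ and zero elsewhere, and $y(j)\ge U^{j-i}y(i)$ for all $i<j$
in $V$.
\end{definition}

\begin{lemma}\label{lem:major}
The minor cycles started from a graded update of $x^X$ end at $x^{X^+}$.
\end{lemma}
\begin{proof}
Let $y$ be the graded update. We first bound its size. Let $j:=\max V$. This is
the last variable in the block of the smallest ready element. That element is
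leading, so $j\notin D$. By $f(y)<f(x)$, Lemma~\ref{lem:stable}(ii), and
\eqref{eq:weights},
\[
\frac\mu2y(j)^2\le\frac12\|A(y-x)\|^2<-\sum_{i\in V}g^x(i)y(i)
\le2\beta(j)y(j)\sum_{t\ge0}\Bigl(\frac\gamma U\Bigr)^t\le4\beta(j)y(j).
\]
Together with the grading, this gives
\begin{equation}\label{eq:small}
y(j)\le8C\beta(j),\qquad\text{and}\qquad
\sum_{d\in D,\,d<i}y(d)\le\frac{2y(i)}U\quad\text{for all }i\in V .
\end{equation}

Next, consider any numbers $\tau_d$, $d\in D$, such that
\begin{equation}\label{eq:tau}
0\le\tau_d\le2Cy(d)/\beta(d).
\end{equation}
For $i\in V$ and $d<i$, we have $\beta(i)\le\beta(d)$. By
Lemma~\ref{lem:centroids}(ii) and \eqref{eq:small},
\begin{equation}\label{eq:drift1}
\sum_{d\in D,\,d<i}\tau_d|w^d(i)|\le\frac{4C^2}{U}\,y(i)<y(i).
\end{equation}
Now let $i\in S_X$ be such that $e(i)$ has a ready neighbour. Then
$\gamma^5\beta(i)\ge\beta(j)$ by \eqref{G1}. Since $\beta(d)\ge\beta(j)$ for
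all $d\in D$, we get
$\max\{\beta(d),\beta(i)\}/\beta(d)\le\gamma^5\beta(i)/\beta(j)$. Therefore,
\begin{equation}\label{eq:drift2}
\sum_{d\in D}\tau_d|w^d(i)|
\le2C^2\gamma^5\,\frac{\beta(i)}{\beta(j)}\cdot\frac{2y(j)}U
\le\frac{\beta(i)}{2C}<x(i)=y(i),
\end{equation}
where the strict inequality is by Lemma~\ref{lem:stable}(i).

\emph{Removing $D$.} We show by induction on $d\in D$ that the minor cycles
reach a point that has support $S^d$ and is a positive multiple of
\[
\tilde x^d:=y+\sum_{d'\in D,\,d'<d}\tau_{d'}w^{d'},
\]
with coefficients satisfying \eqref{eq:tau}. For the first $d$, this point is
$y$. Suppose that the claim holds for $d$. The next minor cycle moves towards
$w^d$. Up to positive scalar factors, the points on the way are
$\tilde x^d+\tau w^d$, with $\tau$ increasing from $0$ to $\infty$. Since
$w^d(d)<0$, coordinate $d$ becomes zero at
\[
\tau_d:=\tilde x^d(d)/|w^d(d)| .
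\]
We apply \eqref{eq:drift1} and \eqref{eq:drift2} with the coefficients not yet
defined set to zero. By \eqref{eq:drift1}, $\tilde x^d(d)\le2y(d)$. Hence
$\tau_d$ satisfies \eqref{eq:tau}, by Lemma~\ref{lem:centroids}(i).

Every other coordinate $i\in S^d$ of $\tilde x^d+\tau_dw^d$ is positive. For
$i\in V$ with $i>d$, this follows from \eqref{eq:drift1}. For $i\in S_X$ such
that $e(i)$ has a ready neighbour, it follows from \eqref{eq:drift2}. In the
remaining cases, $\tilde x^d(i)>0$, and $w^d(i)>0$ by
Lemma~\ref{lem:centroids}(iii). Thus the minor cycle stops at $\tau_d$ and
removes exactly $d$. This completes the induction. After the last $d$ is
removed, the support is $S_X\cup S_{\cL}$.

\emph{The remaining minor cycles.} Let
$S_{X^+}\subseteq S\subseteq S_X\cup S_{\cL}$. All blocks meeting $S$ have type
(D). By Lemma~\ref{lem:separate}, a component of $S$ is either a single element
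of $X\cap X^+$, or consists of some $h\in\cL$ and some of its neighbours in
$X$. In the latter case $h$ is dominant. By Lemmas~\ref{lem:dominant} and
\ref{lem:block}(ii), $c(S)$ is positive on $S_{X^+}$ and negative on
$S\setminus S_{X^+}$. As long as $S\ne S_{X^+}$, a minor cycle therefore
removes at least one variable outside $S_{X^+}$, and none inside. Once the
support is $S_{X^+}$, the iterate moves to the stable point
$c(S_{X^+})=x^{X^+}$.
\end{proof}

\subsection{The overall lower bounds}\label{sec:overall}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Take the instance \eqref{eq:instance}, \eqref{eq:cap}. Parts (i) and (ii)
follow from Lemma~\ref{lem:matrix} and $\|q\|=2^{O(k)}$.

At a point $x=x^X$ with $\cR(X)\ne\emptyset$, the Frank--Wolfe direction
$\bar y-x$ equals $u$ on $V(x)$ and is zero elsewhere. It is a descent
direction, so by \eqref{eq:cap} the update is graded. For $t<2^k$, the set
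$X_t$ avoids level $k$ by Lemma~\ref{lem:counter}, and so the element $3k$ is
ready. By Lemma~\ref{lem:major} and induction, the iterate after $t<2^k$ major
cycles is $x^{X_t}$. Lemma~\ref{lem:stable}(i) gives
\[
f(\0)-f(x^{X_t})\le\sum_{e\le3k-3}\frac{\beta_e^2}{25}\le\frac{\beta_{3k}^2}{54}
\qquad\text{and}\qquad
\eta(\0)\ge f(\0)-f(x^{\{3k\}})\ge\frac{\beta_{3k}^2}{27}.
\]
Part (iii) follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:PG}]
Let $\Sigma:=\diag\bigl((2U)^{i-n}\bigr)_{i\in N}$ and $A':=A\Sigma$, and keep
$b$. Then $\|A'\|\le\|A\|$. Since $\cX_{A'}$ is a diagonal rescaling of
$\cX_A$, we have $\kappa^*(\cX_{A'})=1$.

We follow an iterate $x'$ through its image $x=\Sigma x'$. Centroids and minor
cycles commute with this substitution. At $x=x^X$ with $\cR(X)\ne\emptyset$,
the projected gradient update becomes $y=x+\lambda\Sigma^2z$, where $\lambda>0$
and $z=\max\{-g^x,\0\}$. For $i<j$ in $V(x)$, Lemma~\ref{lem:stable}(ii) and
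\eqref{eq:weights} give
\[
\frac{y(j)}{y(i)}\ge\frac{(4U^2)^{j-i}}{4\gamma^{j-i}}\ge U^{j-i}.
\]
The update is thus graded. Lemma~\ref{lem:major} holds equally with infinite
capacities, and we conclude as above.
\end{proof}

\begin{remark}\label{rem:ratio}
An exponential spread of the capacities is necessary in
Theorem~\ref{thm:main}. Let $A$ be nonsingular, and let
$\Upsilon:=\max_iu(i)/\min_iu(i)$. At a non-optimal stable point $x$, let $z$
be the restriction of $|g^x|$ to $V(x)$, and let
$\Delta:=\pr{g^x}{x-\bar y}=\sum_{i\in V(x)}u(i)z(i)$. Convexity gives
$\Delta\ge\eta(x)$, and strong convexity gives
$\|z\|^2\ge2\eta(x)/\|A^{-1}\|^2$. The Frank--Wolfe update thus decreases $f$
by at least
\[
\frac12\min\left\{\Delta,\frac{\Delta^2}{\|A(\bar y-x)\|^2}\right\}
\ge\eta(x)\min\left\{\frac12,\frac1{n\Upsilon^2\|A\|^2\|A^{-1}\|^2}\right\}.
\]
For bounded condition number, $O(n\Upsilon^2)$ major cycles suffice to halve
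the gap. Our instances have $\Upsilon=2^{O(k)}$, so $\Upsilon^{\Omega(1)}$
cycles can be necessary.
\end{remark}

\section{Node-Arc Incidence Matrices}\label{sec:flow}

In this section, $A$ is the node-arc incidence matrix of a directed graph
$(M,N)$ without loops or isolated nodes. Thus $m\le2n$. The rows of $A$ are
linearly dependent, which plays no role below.

\begin{definition}
An update rule is \emph{releasing} if, at every non-optimal stable point $x$,
it returns $y\in\B(u)$ such that $\supp(y-x)=V(x)$, $f(y)<f(x)$, and $y$
minimizes $f$ on $[x,y]$.
\end{definition}

The Frank--Wolfe and projected gradient updates of Section~\ref{sec:prelim} are
both releasing.

\begin{theorem}\label{thm:flow}
Let $A$ be a node-arc incidence matrix. With any releasing update rule, any
centroid mapping, and any starting point in $\B(u)$, Update-and-Stabilize
terminates in $O(n^3m^3\log n)$ major cycles. If all capacities are infinite,
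it terminates in $O(m^3\log m)$ major cycles.
\end{theorem}

We disregard the first major cycle, so that every cycle starts at a stable
point. Let $r=Ax-b$ be the residual at a stable point $x$. The gradient on an
arc $i=(v,v')$ is $r(v')-r(v)$. Let $I_x(i)\subseteq\R$ be the open interval
between $r(v)$ and $r(v')$. We define
\[
Z(x):=\bigcup_{i\in V(x)}I_x(i),
\]
and let $\Lambda(x)$ be the total length of $Z(x)$. This quantity controls both
the optimality gap and the progress of a major cycle. Since $r$ takes at most
$m$ values, any union of the intervals $I_x(i)$ has length at most $m$ times
that of its longest member.

\subsection{Progress in a major cycle}

\begin{lemma}\label{lem:gap}
Every stable point $x$ satisfies $\eta(x)\le m\Lambda(x)^2/2$.
\end{lemma}
\begin{proof}
Let $\psi(t)$ be the length of $Z(x)\cap(-\infty,t]$, and let
$\hat r:=r-\psi(r)$, with $\psi$ applied to each coordinate. The function
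$t-\psi(t)$ is nondecreasing, and it is constant on the closure of $I_x(i)$ for
every $i\in V(x)$. Hence $A^\top\hat r$ vanishes on $V(x)\cup J(x)$. On every
other arc, it is zero or has the sign of $g^x$. If $x^*$ is optimal with
residual $r^*$, it follows that
$\pr{\hat r}{r^*-r}=\pr{A^\top\hat r}{x^*-x}\ge0$. Thus,
\[
-\eta(x)=\pr r{r^*-r}+\tfrac12\|r^*-r\|^2
\ge\pr{\psi(r)}{r^*-r}+\tfrac12\|r^*-r\|^2\ge-\tfrac12\|\psi(r)\|^2 .
\]
The claim follows from $0\le\psi\le\Lambda(x)$.
\end{proof}

In the next two lemmas, we consider a major cycle from $x$ to $x'$, with
residuals $r$ and $r'$.

\begin{lemma}\label{lem:move}
$\|r-r'\|^2\le4\,(f(x)-f(x'))$.
\end{lemma}
\begin{proof}
Let $r_0$ be the residual after the update, and let $r_1,\dots,r_T=r'$ be the
residuals after the minor cycles. The update minimizes $f$ on its segment, so
$\pr{r-r_0}{r_0}\ge0$, as in \cite[Lemma 4.3]{FKV}.

We show by backward induction that $\zeta_t:=\pr{r_t-r'}{r'}\ge0$. Clearly
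$\zeta_T=0$. Write $r_{t+1}=(1-\alpha)r_t+\alpha c$, where $c$ is the residual
of the centroid. The vector $c$ is the minimum-norm point of an affine subspace
containing both $r_t$ and $r'$. Hence $\pr{r'-c}{c}=0$, and
\[
\zeta_{t+1}=(1-\alpha)\zeta_t-\alpha\|r'-c\|^2 .
\]
If $\alpha<1$, then $\zeta_{t+1}\ge0$ implies $\zeta_t\ge0$. If $\alpha=1$, it
implies $c=r'$, and then $\zeta_t=\pr{r_t-c}{c}=0$.

Consequently, $\|r-r_0\|^2+\|r_0-r'\|^2\le\|r\|^2-\|r'\|^2=2(f(x)-f(x'))$. The
left hand side is at least $\|r-r'\|^2/2$.
\end{proof}

An arc of $V(x)$ is \emph{flipped} if it is at its other bound in $x'$. The
next lemma is what excludes an amplifier as in
Section~\ref{sec:construction}: the minor cycles cannot discard a violation
unless other changes cover its whole interval.

\begin{lemma}\label{lem:cover}
Every $\vartheta\in Z(x)$ lies in the closed interval between $r(v)$ and
$r'(v)$ for some node $v$, or in $I_x(i)$ for some flipped arc $i$.
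\end{lemma}
\begin{proof}
Suppose not. Then the nodes split into a set $M^+$ on which both $r$ and $r'$
exceed $\vartheta$, and a set $M^-$ on which both are below $\vartheta$. Call
an arc \emph{crossing} if it joins the two sets. As $x$ and $x'$ are stable,
every crossing arc is at a bound in both. A crossing arc outside $V(x)$ does
not move during the major cycle.

At least one crossing arc lies in $V(x)$, since $\vartheta\in Z(x)$. The update
moves each such arc in the direction that lowers the residual at its end in
$M^+$ and raises it at its end in $M^-$. None of these arcs is flipped. Hence
each of them is free after the update, and returns to its original bound in
some minor cycle. Consider the last minor cycle in which this happens. Let $J$
be the set of free arcs at its start, $w$ its centroid, and $\bar x$ its end
point. The set $J$ contains a crossing arc, and all crossing arcs in $J$ return
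to their bounds in this cycle.

Let $Q\subseteq M^+$ be a connected component of the graph on $M$ formed by the
non-crossing arcs of $J$. Only these arcs can change between $\bar x$ and $x'$.
So the average residual on $Q$ is the same at $\bar x$ as at $x'$, and exceeds
$\vartheta$. Passing from $\bar x$ to $w$ moves each crossing arc of $J$, if at
all, further in the direction opposite to the update. This cannot decrease the
average on $Q$. The residual $Aw-b$ agrees at the two ends of every arc of $J$,
because $w$ is a centroid. It is therefore constant on $Q$.

We conclude that $Aw-b$ exceeds $\vartheta$ on all of $M^+$. Symmetrically, it
is below $\vartheta$ on all of $M^-$. It then differs at the two ends of a
crossing arc of $J$, a contradiction.
\end{proof}

\subsection{Counting the major cycles}

Let $\chi\in\R^d$ list the entries of $b$ and the finite entries of $u$. Thus,
$m\le d\le m+n$.

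\begin{lemma}\label{lem:scales}
As $x$ ranges over the non-optimal stable points, $\lfloor\log_2\Lambda(x)\rfloor$
takes $O(d\log d)$ values.
\end{lemma}
\begin{proof}
The residual is constant on each component $Q$ of $(M,J(x))$. All arcs entering
or leaving $Q$ are at bounds, so $|Q|$ times this constant is a $\{0,\pm1\}$
combination of the entries of $\chi$. Let $z$ be the length of a longest
$I_x(i)$ with $i\in V(x)$, and let $Q,Q'$ be the components joined by this arc.
Then $|Q||Q'|z=\pr a\chi$ for an integer vector $a$ with $\|a\|_\infty\le m$.
As $z\le\Lambda(x)\le mz$, the number $\Lambda(x)$ is within a factor $m^2$ of
$\pr a\chi$.

Let $K:=5dm$. It suffices to cover all positive numbers $\pr a\chi$ of this
form by fewer than $2d$ intervals $[t/K,t]$. If this is impossible, a greedy
choice gives such vectors $a_1,\dots,a_{2d}$ with
$0<\pr{a_{i+1}}\chi<\pr{a_i}\chi/K$. The $K^{2d}$ sums $\sum_i\lambda_ia_i$
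with $\lambda_i\in\{0,\dots,K-1\}$ then have distinct inner products with
$\chi$. They are integer vectors with entries of absolute value at most $2dKm$.
There are only $(4dKm+1)^d<K^{2d}$ such vectors, a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:flow}]
First let all capacities be infinite. Then $d=m$, and no arc is flipped.
Lemma~\ref{lem:cover} gives $\|r-r'\|_1\ge\Lambda(x)$. By Lemma~\ref{lem:move},
a major cycle from $x$ decreases $f$ by at least $\Lambda(x)^2/(4m)$. Fix a
power of two $\lambda$, and consider the major cycles that start with
$\lambda\le\Lambda(x)<2\lambda$. At the first of them, the gap is below
$2m\lambda^2$ by Lemma~\ref{lem:gap}. So there are at most $8m^2$ of them, and
Lemma~\ref{lem:scales} gives the bound $O(m^3\log m)$.

For general capacities, divide the run into windows of $n+1$ consecutive major
cycles, leaving at most $n$ cycles at the end. In a window, let $\lambda$ be
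the smallest value of $\Lambda$ at the start of a cycle, rounded down to a
power of two. We claim that $f$ decreases by at least $\lambda^2/(32nm^2)$ in
the window.

If some cycle of the window has $\|r-r'\|_1\ge\lambda/2$, the claim follows
from Lemma~\ref{lem:move}. Otherwise, by Lemma~\ref{lem:cover}, the intervals
of the flipped arcs cover length at least $\lambda/2$ in every cycle. Each
cycle then flips an arc $i$ with $|g^x(i)|\ge\lambda/(2m)$, and some arc $i$
occurs twice in this role. After the first occurrence, $i$ stays at its new
bound until it is violated again. This happens within $n$ major cycles, and its
gradient then has the opposite sign. Over these cycles, the residual has
therefore moved by at least $\lambda/(2\sqrt2m)$ in Euclidean norm.
Lemma~\ref{lem:move} and the Cauchy--Schwarz inequality give the claim.

After the first window with a given $\lambda$, the gap is below $2m\lambda^2$.
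So at most $1+64nm^3$ windows have this $\lambda$. By Lemma~\ref{lem:scales},
there are $O(n\log n)$ possible values of $\lambda$. The total number of major
cycles is $O(n^3m^3\log n)$.
\end{proof}

\section{Concluding Remarks}\label{sec:conclusion}

With Frank--Wolfe updates, the worst case number of major cycles is
$2^{\Theta(n)}$, already for well conditioned network matrices. Multiplying our
system $Ax=b$ by the incidence matrix of its tree gives an equivalent flow
feasibility problem, to which Theorem~\ref{thm:flow} applies. Both formulations
have $\kappa=1$. The circuit imbalance measure alone thus does not determine
whether this variant of the framework is polynomial.

The constants in the construction are very large, and it says nothing about
instances of practical size. It contradicts no theorem of \cite{FKV}, and it
does not exclude an extension of \eqref{eq:FKV} to capacitated instances for
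projected gradient or coordinate updates. It does show that such an extension
has to use the amounts by which the update moves the variables. Releasing all
violated variables and relying on stabilization is not enough.

Two questions remain. The first is which classes of totally unimodular
matrices, besides incidence matrices, make every releasing update polynomial.
The second is the true order of the bounds in Theorem~\ref{thm:flow}, for which
we have no matching examples.

\end{document}
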